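# The Path of Top-Set Probabilities Determines the Effect Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ranking-based variable selection (RBVS) summarizes a random ranking of $p$ covariates by a path, whose height at $k$ is the probability of the likeliest set of $k$ leaders. The path is used to choose one integer. We ask how much more it contains. For independent scores with a known, positive, log-concave noise density, we show that the $p-1$ heights determine all $p-1$ gaps between the ordered effects, and that every sequence of heights in $[1/2,1)$ occurs. Uniqueness extends to monotone likelihood ratio families once the smallest effect is known, but it can fail for general i.i.d. noise. For Gaussian scores, the inversion is stable with a constant that does not depend on $p$. When $p$ diverges, the nonvanishing part of the path determines the gaps among the important covariates, whatever the other effects are. For nearly tied important covariates, inverting the empirical path returns the spacings of their full-sample scores up to $o_p(n^{-1/2})$.

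**Key words and phrases:** Hazard rate order, identifiability, probability of correct selection, subsampling, variable ranking.

## 1. Introduction

Let $\mathbf Z_1,\dots,\mathbf Z_n$ be i.i.d. observations on a response and $p$ covariates. Covariate $j$ has an effect $\omega_j$, which is estimated by a score $\hat\omega_j$, and the covariates are ranked by their scores. The RBVS method of Baranowski, Chen and Fryzlewicz (2020), henceforth BCF, repeats the ranking on subsamples of size $m$ and counts how often each set of covariates comes first. The resulting curve, displayed in their Figure 1, has the following population version.

**Definition 1.** Let $\pi(\mathcal A)$ be the probability that $\mathcal A\subset\{1,\dots,p\}$ occupies the first $|\mathcal A|$ places, in any order, in a ranking based on $m$ observations. The *path* is the sequence
$$P_k=\max_{|\mathcal A|=k}\pi(\mathcal A),\qquad k=1,\dots,p-1,$$
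with the convention $P_0=P_p=1$.

RBVS chooses the model size by minimizing an estimate of $P_{k+1}^\tau/P_k$, for some $\tau\in(0,1]$. BCF prove that this finds the important covariates under separation and exchangeability conditions. Their analysis locates the point at which the path collapses, and leaves the heights before that point uninterpreted.

We ask whether the effects themselves can be read from the path. The path keeps only $p-1$ of the $2^p-2$ nontrivial set probabilities. On the other hand, there are exactly $p-1$ gaps between consecutive effects.

Probabilities of this kind have long been studied in the forward direction, from effects to probabilities. Bechhofer (1954) bounds the probability of correctly selecting the $k$ best populations, and Cui and Wilson (2008) estimate it when there are many populations. Hall and Miller (2010) determine how far down a noisy ranking remains correct. The inverse results we know of, beginning with Hotz and Miller (1993) and Berry (1994), use the probability that each single item comes first. We are not aware of an inverse result for nested top sets.

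The answer is positive for a broad class of scores, and the reason lies in the ratios that RBVS already computes. Write $\pi_k=\pi(\{1,\dots,k\})$. We show that $\pi_k/\pi_{k-1}$ increases with $\omega_k$ and decreases with every other effect, whether that effect comes before or after $k$. The ratios also multiply to one. Their logarithms therefore behave like demands for goods that are substitutes for each other, and such a system can be inverted.

Section 2 gives the identification theorem, a counterexample, an inversion algorithm and the high-dimensional results. Section 3 treats the empirical path. The proofs are in the Appendix.

### 1.1. Motivating examples

In both examples the scores are independent $\mathcal N(\omega_j,1)$ variables.

**Example 1.** Suppose that $P_1=0.9$. If $p=2$, the leader is ahead by about $1.81$. If it has $p-1$ tied rivals and $p$ is large, it is ahead by about $\sqrt{2\log p}$. Thus one height does not determine one gap. Widening any gap raises every height, so the gaps must be disentangled jointly.

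**Example 2.** Suppose that three equal effects lie far above many null effects. The path then starts near $(1/3,1/3,1,0,\dots)$. Could it start with $(0.9,0.5,1,0,\dots)$ instead? Corollary 1 and Theorem 3 show that this limit occurs, and that it corresponds to exactly one limiting pair of gaps among the three leaders.

## 2. Inversion of the Path

### 2.1. Notation and conditions

Let $[k]=\{1,\dots,k\}$ and $W_j=\hat\omega_j(\mathbf Z_1,\dots,\mathbf Z_m)$, so that
$$\pi_k=\mathbb P\Big(\min_{j\le k}W_j>\max_{j>k}W_j\Big),\qquad \pi_0=1 .$$
For a distribution function $F$, put $\bar F=1-F$. The standard normal density and distribution function are $\phi$ and $\Phi$. Fix $1\le K\le p-1$, and consider the following conditions.

**(D1)** The variables $W_1,\dots,W_K$ and $M=\max_{j>K}W_j$ are independent and take values in an open interval $J$. The law of $M$ is fixed, but otherwise arbitrary.

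**(D2)** For $j\le K$, the score $W_j$ has distribution function $F_j(\cdot\,;\omega_j)$, with a positive density on $J$, where $\omega_j$ lies in an interval $\Theta$. If $\theta<\theta'$, then $F_j(\cdot\,;\theta')<F_j(\cdot\,;\theta)$ on $J$, and both
$$\frac{\bar F_j(t;\theta')}{\bar F_j(t;\theta)}\qquad\text{and}\qquad\frac{F_j(t;\theta')}{F_j(t;\theta)}$$
are nondecreasing in $t\in J$.

**(D3)** $J=\Theta=\mathbb R$ and $F_j(t;\theta)=F_j(t-\theta)$.

Condition (D1) allows any dependence among the last $p-K$ scores. Condition (D2) says that each family increases in the hazard rate and reversed hazard rate orders. Both follow from a monotone likelihood ratio (Shaked and Shanthikumar (2007, Thm. 1.C.1)). In particular, (D2) covers the absolute scores $|\mathcal N(\omega_j,1)|$ with $\omega_j\ge0$. Under (D3), the two ratio conditions say that $\log F_j$ and $\log\bar F_j$ are concave. This is the bi-log-concavity of Dümbgen, Kolesnyk and Wilke (2017), and every log-concave density has it.

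In the *homogeneous model*, all $p$ scores are independent and come from one family satisfying (D2). The *homogeneous location model* also satisfies (D3). The *Gaussian model* is the case $W_j\sim\mathcal N(\omega_j,1)$. When discussing the path in these models, we label the covariates so that $\omega_1\ge\dots\ge\omega_p$, and we call $g_k=\omega_k-\omega_{k+1}$ the *gaps*.

### 2.2. Identification

The first theorem does not require the effects to be ordered.

**Theorem 1.** *Assume* (D1) *and* (D2), *and let $\omega,\omega'\in\Theta^K$.*

(i) *If*
$$\frac{\pi_k(\omega)}{\pi_{k-1}(\omega)}\le\frac{\pi_k(\omega')}{\pi_{k-1}(\omega')}\qquad\text{for }k=1,\dots,K,$$
*then $\omega_j\le\omega_j'$ for every $j\le K$. In particular, $\omega\mapsto(\pi_1,\dots,\pi_K)$ is injective.*

(ii) *If* (D3) *also holds, this map is a homeomorphism from $\mathbb R^K$ onto $(0,1)^K$.*

Thus the probabilities of a chain of top sets are free coordinates for a location model. They can be prescribed arbitrarily, and each prescription has exactly one solution. The path carries no labels, but it inherits the uniqueness.

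**Corollary 1.** *In the homogeneous model, $P_k=\pi_k$, and the path together with $\omega_p$ determines $\omega_1,\dots,\omega_p$. In the homogeneous location model, the path alone determines the gaps, and every element of $[1/2,1)^{p-1}$ is a path.*

For example, suppose that the scores are absolute values of independent unit-variance Gaussian statistics, and that at least one covariate is null. Then the path determines the magnitudes of all the effects.

### 2.3. A counterexample

Independence and exchangeability of the noise do not suffice for Corollary 1.

**Proposition 1.** *There is a smooth, positive density on $\mathbb R$ with the following property. If $W_j=\omega_j+\varepsilon_j$ for $j=1,\dots,4$, with $\varepsilon_j$ i.i.d. from this density, then two different gap vectors in $(0,\infty)^3$ have the same path.*

The density is an equal mixture of six normal densities.

### 2.4. The inversion algorithm

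In the homogeneous location model, $\pi_k$ is a one-dimensional integral, and the inverse can be found by solving scalar monotone equations.

> **Algorithm 1.** Path inversion
>
> **Input:** $a\in(0,1)^{p-1}$ and the noise distribution. Put $a_0=1$.
>
> **Step 1.** Set $\omega_p=0$, and choose $\omega_1,\dots,\omega_{p-1}$ arbitrarily.
>
> **Step 2.** For $k=1,\dots,p-1$ in turn, change $\omega_k$ so that $\pi_k(\omega)/\pi_{k-1}(\omega)=a_k/a_{k-1}$.
>
> **Step 3.** Iterate Step 2, and return the limiting differences $\omega_k-\omega_{k+1}$.

**Proposition 2.** *In the homogeneous location model, each update in Algorithm 1 is uniquely defined. The iterates converge to the unique $\omega$ with $\omega_p=0$ and $\pi_k(\omega)=a_k$ for all $k<p$.*

A sequence $a$ is therefore a path exactly when all the returned differences are nonnegative.

### 2.5. Stability in any dimension

Every height depends on every gap, so one might expect the inversion to deteriorate as $p$ grows. Let $\lambda(x)=\log\Phi(x/\sqrt2)$. This is the log-probability that an isolated pair of Gaussian scores with gap $x$ is ordered correctly.

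**Theorem 2.** *In the Gaussian model, for every $p\ge2$ and all $g,g'\in[0,\infty)^{p-1}$,*
$$\sum_{k=1}^{p-1}(g_k'-g_k)\log\frac{P_k(g')}{P_k(g)}\ \ge\ \frac14\sum_{k=1}^{p-1}(g_k'-g_k)\{\lambda(g_k')-\lambda(g_k)\}.\tag{2.1}$$
*If $g,g'\in[0,G]^{p-1}$, then*
$$\|g'-g\|_2\le\frac{4}{\lambda'(G)}\,\|\log P(g')-\log P(g)\|_2 .\tag{2.2}$$

In the sense of (2.1), the path is at least one quarter as sensitive to the gaps as $p-1$ separate pairwise comparisons would be. The case $p=2$ shows that the constant cannot exceed one.

### 2.6. The top-ranked set in high dimensions

When $p$ is large, typically only the first few heights can be distinguished from zero. BCF define a top-ranked set through this pattern. We use the version
$$\liminf_{n\to\infty}P_s>0,\qquad \lim_{n\to\infty}P_{s+1}=0.\tag{2.3}$$

**Theorem 3.** *Consider a sequence of Gaussian models, in which $p$ and the ordered effects may depend on $n$. Fix $s\ge1$, assume $p>s$, and let $t_n$ be the median of $\max_{j>s}W_j$.*

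(i) *Property* (2.3) *holds if and only if*
$$\liminf_{n\to\infty}(\omega_s-t_n)>-\infty\qquad\text{and}\qquad\omega_{s+1}-t_n\to-\infty .$$

(ii) *Suppose that* (2.3) *holds and that $(P_1,\dots,P_s)\to a$. Then $(g_1,\dots,g_{s-1},\omega_s-t_n)$ converges in $(-\infty,\infty]^s$, and the limit depends only on $a$. Its $k$th coordinate is infinite if and only if $a_k=1$.*

Within the Gaussian model, part (i) replaces separation and exchangeability by a necessary and sufficient condition. Part (ii) says that the visible part of the path can be inverted without knowing $p$ or any of the remaining effects.

### 2.7. The ratio criterion

The path also gives a local certificate that a gap is nonzero.

**Proposition 3.** *In the homogeneous model, $P_k^2\ge P_{k-1}P_{k+1}$ implies $\omega_k>\omega_{k+1}$. Moreover, let $\tau\in(0,1]$ and $1\le k_{\max}\le p$. Every minimizer of $P_{k+1}^\tau/P_k$ over $0\le k<k_{\max}$ satisfies $k=0$ or $\omega_k>\omega_{k+1}$.*

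Hence the population version of RBVS never splits a group of equal effects, and never selects a covariate whose effect is minimal. This holds for every $p$ and every signal strength.

### 2.8. Relations to existing work

**Inversion of choice probabilities.** In a location model with a positive joint density, the first-place probabilities determine the effects up to a shift. See Hotz and Miller (1993) and Berry (1994), and Norets and Takahashi (2013) for surjectivity. This needs no shape condition. Proposition 1 shows that the analogous statement for the path is false.

Deducing uniqueness from a substitution property is a classical argument, as is the convergence of coordinate iterations for such systems. We take these ideas from Rheinboldt (1970) and Berry, Gandhi and Haile (2013). The $\pi_k$ themselves do not have the substitution property. The new step, in Lemmas 1 and 2, is that their consecutive ratios do.

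**Stability selection.** Meinshausen and Bühlmann (2010) and Shah and Samworth (2013) work with marginal selection probabilities; see Sun and Melikechi (2026) for a recent analysis. BCF contrast these with their joint probabilities. In the homogeneous location model, the path and the marginal first-place probabilities determine each other, apart from labels. Either determines the law of the entire ranking.

**Scope.** The inversion uses a known noise family, so effects are recovered in units of the noise scale. Equicorrelated Gaussian scores reduce to the Gaussian model, because rankings depend only on differences. We do not settle the case of general correlation among the leading scores.

## 3. The Empirical Path

Following BCF, put $r=\lfloor n/m\rfloor$, draw $r$ disjoint subsamples of size $m$ uniformly at random, and repeat this independently $B$ times. Let $\hat\pi(\mathcal A)$ be the fraction of the $Br$ rankings that have $\mathcal A$ on top, and let $\hat P_k=\max_{|\mathcal A|=k}\hat\pi(\mathcal A)$.

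### 3.1. Estimating all the gaps

Let $\mathcal G$ be the compact set of $g\in[0,G]^{p-1}$ whose Gaussian path is everywhere at least $\epsilon>0$. These constraints are compatible with arbitrarily large $p$, because gaps of at least $G_0>0$ give $P_k\ge\prod_{j\ge0}\Phi\{(j+1/2)G_0\}^2>0$.

**Corollary 2.** *Let the scores be the coordinates of the mean of i.i.d. $\mathcal N(\mu,I_p)$ vectors. Let $\gamma$ be the gaps of the ordered coordinates of $\mu$, and suppose that $\sqrt m\,\gamma\in\mathcal G$. If $\hat g$ minimizes $\|\hat P-P(g)\|_2$ over $\mathcal G$, then, for all $B\ge1$ and $m\le n$,*
$$\mathbb E\big\|m^{-1/2}\hat g-\gamma\big\|_2^2\le\frac{128}{\epsilon^2\lambda'(G)^2}\cdot\frac{p-1}{n}.$$

For comparison, differencing the full-sample means in their true order has risk $2(p-1)/n$. The estimator above attains the same order using only the plotted heights.

### 3.2. Recovering the full-sample spacings

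The last result allows non-Gaussian data, and covers the choice $m=\lfloor n/2\rfloor$ that BCF recommend. Fix $s\ge2$, and make the following assumptions.

**(E1)** $m/n$ has a limit in $(0,1)$, $B\to\infty$, and $\pi([s])\to1$.

**(E2)** For $N\in\{m,n\}$ and $j\le s$,
$$\hat\omega_j(\mathbf Z_1,\dots,\mathbf Z_N)=\omega_j+\frac1N\sum_{i=1}^N\zeta_{nj}(\mathbf Z_i)+o_p(n^{-1/2}).$$
The variables $\zeta_{nj}=\zeta_{nj}(\mathbf Z_1)$ are centered and have uniformly bounded third absolute moments. For some $\nu>0$, we have $\operatorname{Var}(\zeta_{nj}-\zeta_{nl})\to2\nu^2$ for all distinct $j,l\le s$.

**(E3)** $\omega_j-\omega_l=O(n^{-1/2})$ for $j,l\le s$.

Apart from (E1), nothing is assumed about $p$ or the other scores. Conditions (E2) and (E3) hold, by the delta method and symmetry, for the sample correlations in Example 2 of BCF. Condition (E3) keeps the first $s-1$ heights from tending to one.

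**Theorem 4.** *Assume* (E1)–(E3). *Run Algorithm 1 for $s$ Gaussian scores with input $(\hat P_1,\dots,\hat P_{s-1})$, which lies in $(0,1)^{s-1}$ with probability tending to one. Let $\hat g$ be the output, and let $\tilde\omega_{(1)}\ge\dots\ge\tilde\omega_{(s)}$ be the ordered full-sample scores of the covariates in $[s]$. Then*
$$\nu\sqrt{\frac1m-\frac1n}\ \hat g_k=\tilde\omega_{(k)}-\tilde\omega_{(k+1)}+o_p(n^{-1/2}),\qquad k=1,\dots,s-1.$$

In this regime, passing from scores to subsample rankings, and then to one frequency for each $k$, loses nothing about the spacings to first order.

## A. Proofs

### A.1. Auxiliary lemmas and proof of Theorem 1

For independent real random variables $X_1,\dots,X_q$, define
$$U_k=\min_{j\le k}X_j,\qquad V_k=\max_{j>k}X_j,\qquad C_k=\{U_k>V_k\},\qquad 0\le k\le q .$$
Here $U_0=+\infty$ and $V_q=-\infty$, so $C_0$ and $C_q$ are sure events.

**Lemma 1.** *If every $C_k$ has positive probability, then the law of $V_k$ given $C_k$ and the law of $U_k$ given $C_k$ are both stochastically nonincreasing in $k$.*

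*Proof.* Fix $1\le k\le q$. The variables $U=U_{k-1}$, $X=X_k$ and $V=V_k$ are independent, and
$$C_k=\{U>V,\ X>V\},\qquad C_{k-1}=\{U>V,\ U>X\}.$$
Take the law of $V$ given $U>V$ as a reference measure. The laws of $V$ given $C_k$ and given $C_{k-1}$ then have densities proportional to
$$\mathbb P(X>t)\qquad\text{and}\qquad\mathbb P(U>X\mid U>t),$$
respectively. The first function is nonincreasing in $t$. The second is nondecreasing, since it is the mean of a nondecreasing function of $U$ given $U>t$.

By Chebyshev's association inequality, the first law is stochastically below the reference law and the second is above it. Since $V_{k-1}\ge V$, this proves the claim for $V_k$.

Similarly, relative to the law of $U$ given $U>V$, the laws of $U$ given $C_k$ and given $C_{k-1}$ have densities proportional to $\mathbb P(V<X\mid V<t)$ and $\mathbb P(X<t)$. These are nonincreasing and nondecreasing, respectively. Since $U_k\le U$, the claim for $U_k$ follows. ∎

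Now take $q=K+1$, $X_j=W_j$ for $j\le K$, and $X_q=M$. Under (D1) and (D2), every $C_k$ has positive probability, and $\mathbb P(C_k)=\pi_k$ for $k\le K$. Put
$$y_k=\log\frac{\mathbb P(C_k)}{\mathbb P(C_{k-1})},\quad k=1,\dots,q,\qquad\text{so that}\qquad\sum_{k=1}^qy_k=0.\tag{A.1}$$

**Lemma 2.** *Assume* (D1) *and* (D2). *For $i\le K$, increasing $\omega_i$ weakly decreases $y_k$ for every $k\ne i$, and strictly decreases $y_q$. The weak statement also holds for $i=q$ if $M$ varies in a family satisfying* (D2).

*Proof.* Increase $\omega_i$ from $\theta$ to $\theta'$, and denote the new probability by $\mathbb P'$. Let
$$\psi(t)=\frac{\bar F_i(t;\theta')}{\bar F_i(t;\theta)},\qquad\chi(t)=\frac{F_i(t;\theta')}{F_i(t;\theta)},\qquad\psi(-\infty)=\chi(+\infty)=1 .$$
Both functions are nondecreasing. Conditioning on $V_k$ when $k\ge i$, and on $U_k$ when $k<i$, gives
$$\frac{\mathbb P'(C_k)}{\mathbb P(C_k)}=\begin{cases}\mathbb E\{\psi(V_k)\mid C_k\},&k\ge i,\\[2pt]\mathbb E\{\chi(U_k)\mid C_k\},&k<i.\end{cases}\tag{A.2}$$
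By Lemma 1, this ratio is nonincreasing in $k$ on each of the two ranges. If $k\neq i$, then $k-1$ and $k$ belong to the same range, so $y_k$ weakly decreases.

Finally, $y_q=-\log\mathbb E\prod_{j\le K}\bar F_j(M;\omega_j)$, which is strictly decreasing in each $\omega_i$ with $i\le K$. ∎

*Proof of Theorem 1.* (i) Suppose that $H=\{j\le K:\omega_j>\omega'_j\}$ is nonempty. Move from $\omega'$ to $\omega$ one coordinate at a time, and follow the quantity
$$\sum_{k\in H}y_k=-\sum_{k\in[q]\setminus H}y_k .$$
Lowering a coordinate outside $H$ weakly increases the left side, by Lemma 2. Raising a coordinate in $H$ strictly increases the right side, by Lemma 2 and because $q\notin H$. Hence $\sum_{k\in H}y_k(\omega)>\sum_{k\in H}y_k(\omega')$, contrary to the hypothesis.

(ii) Use the coordinates $d_k=\omega_k-\omega_{k+1}$ for $k<K$, and $d_K=\omega_K$. The map is continuous because ties have probability zero. Fix $a\in(0,1)^K$.

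Since $\pi_k\le\mathbb P(X_k>X_{k+1})$, there is $L>0$ such that $d_k=-L$ implies $\pi_k<a_k$, for every $k$. Next, if $d_k=L'$ and all other coordinates are at least $-L$, then every difference of locations across the cut $k$ is at least $L'-KL$. For large $L'$, this implies $\pi_k>a_k$.

The Poincaré–Miranda theorem states that a continuous map on a box has a zero if each component has opposite signs on the corresponding pair of opposite faces. It gives a solution of $\pi=a$ in $[-L,L']^K$. The map is thus a continuous bijection between open subsets of $\mathbb R^K$. It is a homeomorphism by invariance of domain. ∎

### A.2. Proofs of Corollary 1 and Propositions 1–3

*Proof of Corollary 1.* The probability $\pi(\mathcal A)$ depends only on the multisets of effects inside and outside $\mathcal A$. It increases strictly with the former and decreases strictly with the latter. If $|\mathcal A|=k$, then the $i$th largest effect inside $\mathcal A$ is at most $\omega_i$, and the $i$th largest effect outside is at least $\omega_{k+i}$. Hence $P_k=\pi_k$. This step uses only stochastic monotonicity of the family.

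Now apply Theorem 1 with $K=p-1$ and $M=W_p$. In the location model we may take $\omega_p=0$. If $a\in[1/2,1)^{p-1}$, the solution of $\pi=a$ has $\mathbb P(W_k>W_{k+1})\ge1/2$ for all $k$. Its effects are therefore ordered, and $a$ is its path. ∎

*Proof of Proposition 1.* Let $\varepsilon_j=\xi_j+\eta N_j$, where $N_j$ is standard normal, $\xi_j$ is uniform on
$$\{0,6,20,27,40,43\},$$
and all these variables are independent. As above, $P_k=\pi_k$ for nonnegative gaps. Let $f_j$ and $F_j$ be the density and distribution function of $W_j$. Differentiation gives
$$\frac{\partial\pi_k}{\partial g_l}=\sum_{i\le\min(k,l)}\ \sum_{j>\max(k,l)}w^k_{ij},\qquad w^k_{ij}=\int f_if_j\prod_{u\le k,\,u\ne i}\bar F_u\prod_{u>k,\,u\ne j}F_u .$$

At $g=0$, the number $w_{ij}^k$ depends only on $k$. The rows of the Jacobian are then positive multiples of $(3,2,1)$, $(2,4,2)$ and $(1,2,3)$. Its determinant is positive, and remains so at nearby points of $(0,\infty)^3$.

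Next take $\omega=(7,6,4,0)$, so that $g=(1,2,4)$, and let $\eta\downarrow0$. The discrete scores $\omega_j+\xi_j$ can tie in exactly three ways, each with probability $1/36$. Since the squared $\mathcal N(0,\eta^2)$ density integrates to $(2\sqrt\pi\eta)^{-1}$, the quantities $72\sqrt\pi\,\eta\,w^k_{ij}$ have the following limits.

| Pair $(i,j)$ | Tied at | $k=1$ | $k=2$ | $k=3$ |
|---|---|---|---|---|
| $(1,3)$ | $47$ | $5/6$ | $1/6$ | not applicable |
| $(1,4)$ | $27$ | $1/4$ | $1/4$ | $1/4$ |
| $(2,4)$ | $6$ | not applicable | $1/6$ | $5/6$ |

The limits for all other pairs are zero. Therefore $864\sqrt\pi\,\eta$ times the Jacobian converges to
$$\begin{pmatrix}13&13&3\\5&7&5\\3&13&13\end{pmatrix},$$
whose determinant is $-180$.

For small fixed $\eta$, the Jacobian determinant thus takes both signs on $(0,\infty)^3$. A continuous injection from a connected open subset of $\mathbb R^3$ into $\mathbb R^3$ either preserves orientation everywhere or reverses it everywhere. Hence the map is not injective. ∎

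*Proof of Proposition 2.* Let $\omega^*$ be the solution given by Theorem 1, and put $y_k^*=\log(a_k/a_{k-1})$ for $k<p$. By (A.1) and Lemma 2, $y_k$ is strictly increasing in $\omega_k$. It tends to $-\infty$ as $\omega_k\to-\infty$. As $\omega_k\to\infty$, it tends to $\infty$ if $k\ge2$, and to $0>y_1^*$ if $k=1$. Each update is therefore uniquely defined. By Lemma 2, it preserves the coordinatewise order of vectors.

Start from $\omega^*$ with $c>0$ added to its first $p-1$ coordinates. This is equivalent to lowering $\omega_p$, so $y_k\ge y_k^*$ for every $k<p$. An update from such a point weakly lowers the updated coordinate and preserves all these inequalities. The iterates therefore decrease, and they stay above $\omega^*$. By continuity their limit solves every equation, so it equals $\omega^*$.

The same argument works from below when $c$ is subtracted. For large $c$, these two sequences enclose the iterates from any given start. ∎

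*Proof of Proposition 3.* Suppose that $\omega_k=\omega_{k+1}$, and let $F$ be the distribution function of these two scores. With $U=U_{k-1}$ and $V=V_{k+1}$,
$$P_{k-1}=\mathbb E\{F(U)^2;\,U>V\},\qquad P_{k+1}=\mathbb E\{\bar F(V)^2;\,U>V\}.$$
Dropping the requirement $W_k>W_{k+1}$ from $C_k$ adds an event of positive probability, so
$$P_k<\mathbb E\{F(U)\bar F(V);\,U>V\}.$$
The Cauchy–Schwarz inequality gives $P_k^2<P_{k-1}P_{k+1}$. This proves the first assertion.

Now let $k\ge1$ minimize the criterion. Comparison with index $0$ gives
$$P_{k+1}/P_k\le P_{k+1}^\tau/P_k\le P_1^\tau<1,$$
so $y_{k+1}<0$. Comparison with index $k-1$ gives $\tau y_{k+1}\le y_k$. Hence $y_{k+1}\le y_k$, which is $P_k^2\ge P_{k-1}P_{k+1}$. ∎

### A.3. Proofs of Theorem 2 and Corollary 2

*Proof of Theorem 2.* We use the notation of Section A.1 with $q=p$. The Gaussian hazard rate $h=\phi/\bar\Phi$ is increasing and convex (Sampford (1953)), and $h(-\infty)=0$. Fix ordered effects, and write $\partial_i=\partial/\partial\omega_i$.

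First, we express the derivatives as edge weights. Differentiating (A.2) gives
$$\partial_i\log\pi_k=\begin{cases}\mathbb E\{h(V_k-\omega_i)\mid C_k\},&k\ge i,\\[2pt]-\mathbb E\{h(\omega_i-U_k)\mid C_k\},&k<i.\end{cases}$$
By Lemma 1, the functions
$$\begin{aligned}\alpha_l(t)&=\mathbb P(V_{l-1}>t\mid C_{l-1})-\mathbb P(V_l>t\mid C_l),\\ \beta_l(t)&=\mathbb P(U_l<t\mid C_l)-\mathbb P(U_{l-1}<t\mid C_{l-1})\end{aligned}$$
are nonnegative. For $l\ne i$, the weight $c_{li}=-\partial_iy_l$ equals
$$c_{li}=\begin{cases}\int h'(t-\omega_i)\,\alpha_l(t)\,dt,&l>i,\\[2pt]\int h'(\omega_i-t)\,\beta_l(t)\,dt,&l<i.\end{cases}$$
The functions $\alpha_l$ and $\beta_l$ do not depend on $i$. Since $h'$ is nondecreasing and $\omega_k\ge\omega_{k+1}$,
$$c_{l,k+1}\ge c_{lk}\ge0\quad(l>k+1),\qquad c_{lk}\ge c_{l,k+1}\ge0\quad(l<k).\tag{A.3}$$

Second, we bound the associated quadratic form. The matrix $(\partial_iy_l)$ has zero row sums by translation invariance, and zero column sums by (A.1). Thus, for $v\in\mathbb R^p$,
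$$\mathcal E(v):=\sum_{l,i}v_lv_i\,\partial_iy_l=\frac12\sum_{i=1}^pQ_i,\qquad Q_i=\sum_{l\ne i}c_{li}(v_l-v_i)^2 .$$
Let $d_k=v_k-v_{k+1}$. For every $l$, we have $(v_l-v_k)^2+(v_l-v_{k+1})^2\ge d_k^2/2$. Combine this with (A.3), and note that the terms with $l\in\{k,k+1\}$ contribute $(c_{k+1,k}+c_{k,k+1})d_k^2$. We obtain
$$Q_k+Q_{k+1}\ge\frac{d_k^2}{2}\Big(\sum_{l>k}c_{lk}+\sum_{l\le k}c_{l,k+1}\Big)=\frac{d_k^2}{2}\,(\partial_k-\partial_{k+1})\log\pi_k,$$
because both sums telescope. Consequently,
$$\mathcal E(v)\ge\frac14\sum_{k<p}(Q_k+Q_{k+1})\ge\frac18\sum_{k<p}d_k^2\,(\partial_k-\partial_{k+1})\log\pi_k.\tag{A.4}$$

Third, we compare with an isolated pair. The difference $D=W_k-W_{k+1}\sim\mathcal N(g_k,2)$ is independent of $W_k+W_{k+1}$ and the other scores. Given those variables, $C_k$ is either empty or of the form $\{D>x\}$ with $x\ge0$. Differentiating the Gaussian density therefore gives
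$$(\partial_k-\partial_{k+1})\log\pi_k=\mathbb E(D-g_k\mid C_k)\ge\mathbb E(D-g_k\mid D>0)=2\lambda'(g_k).$$
With (A.4), this yields
$$\mathcal E(v)\ge\frac14\sum_{k<p}\lambda'(g_k)\,d_k^2.\tag{A.5}$$

Finally, let $\omega$ and $\omega'$ have gaps $g$ and $g'$, and take $v=\omega'-\omega$. The effects remain ordered along the segment between them. Summation by parts gives $\sum_lv_ly_l=\sum_{k<p}d_k\log\pi_k$, and the derivative of this quantity along the segment is $\mathcal E(v)$. Integrating (A.5) proves (2.1).

Since $\lambda$ is concave, $\lambda'\ge\lambda'(G)>0$ on $[0,G]$. Inequality (2.2) now follows from the Cauchy–Schwarz inequality. ∎

*Proof of Corollary 2.* Put $g=\sqrt m\,\gamma$. The frequency $\hat\pi(\mathcal A)$ is an average of $B$ variables, each distributed as $\mathrm{Bin}\{r,\pi(\mathcal A)\}/r$. Its variance is therefore at most $\pi(\mathcal A)/r$, and
$$\mathbb E\{\hat P_k-P_k(g)\}^2\le\sum_{|\mathcal A|=k}\operatorname{Var}\hat\pi(\mathcal A)\le\frac1r .$$
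By the definition of $\hat g$, we have $\|P(\hat g)-P(g)\|_2\le2\|\hat P-P(g)\|_2$. The logarithm is $\epsilon^{-1}$-Lipschitz on $[\epsilon,1]$, so (2.2) gives
$$\mathbb E\|\hat g-g\|_2^2\le\frac{64(p-1)}{\epsilon^2\lambda'(G)^2\,r}.$$
Divide by $m$, and use $rm\ge n/2$. ∎

### A.4. Proof of Theorem 3

Let $M=\max_{j>s}W_j$. By requiring the first $s+1$ scores to exceed $t_n$ and the others not to, we get
$$P_{s+1}\ge\tfrac12\,\Phi(\omega_{s+1}-t_n)^{s+1}.$$
Thus (2.3) implies $t_n-\omega_{s+1}\to\infty$. We may assume this divergence for the rest of the proof.

Put $\Lambda(x)=-\sum_{j>s}\log\Phi(x-\omega_j)$. Then $\mathbb P(M\le x)=e^{-\Lambda(x)}$ and $\Lambda(t_n)=\log2$. For fixed $\delta>0$,
$$\frac{\log\Phi(u-\delta)}{\log\Phi(u)}\to\infty\qquad\text{as }u\to\infty .$$
Since $t_n-\omega_j\to\infty$ uniformly in $j>s$, it follows that $\Lambda(t_n-\delta)\to\infty$ and $\Lambda(t_n+\delta)\to0$. Hence $M-t_n\to0$ in probability. Therefore
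$$P_{s+1}\le\mathbb P(W_{s+1}=M)\to0,\qquad P_s=\prod_{j\le s}\Phi(\omega_j-t_n)+o(1).$$
The product lies between $\Phi(\omega_s-t_n)^s$ and $\Phi(\omega_s-t_n)$. This proves (i).

For (ii), replace $M$ by the constant $t_n$. This changes each of $\pi_1,\dots,\pi_s$ by at most $s\,\mathbb E\min(1,|M-t_n|)=o(1)$. We may therefore work with the $s+1$ variables $W_1,\dots,W_s,t_n$, whose consecutive location differences are
$$d=(g_1,\dots,g_{s-1},\omega_s-t_n).$$
All the $a_k$ are positive, because $P_k\ge P_s/\binom sk$. If $a_k=1$, then the $k$th variable exceeds the next with probability tending to one, and so $d_k\to\infty$.

Cut $[s+1]$ into blocks after each index $k$ with $a_k=1$. With probability tending to one, the blocks are ranked in their correct order. If $a_k<1$, it follows that $\pi_k$ differs by $o(1)$ from the corresponding probability computed within the block containing $k$ and $k+1$.

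Apply Theorem 1(ii) to each block with at least two members. The last member, shifted to location zero, plays the role of $M$. Its law is either $\mathcal N(0,1)$ or a point mass, and does not depend on $n$. By continuity of the inverse, the differences within the block converge to finite limits determined by $a$. ∎

### A.5. Proof of Theorem 4

The first part of the argument uses the two-copy device of Hoeffding (1952). Put $\sigma^2=1/m-1/n$, which is of order $1/n$. Let $\tilde\omega$ and $\hat\omega(I)$ be the vectors of the first $s$ scores on the full sample and on a subsample $I$. Let $\Delta:\mathbb R^s\to\mathbb R^{s-1}$ take consecutive differences, and write $\zeta_n=(\zeta_{n1},\dots,\zeta_{ns})$. By (E2),
$$N_I:=\frac{\Delta\{\hat\omega(I)-\tilde\omega\}}{\nu\sigma}=\frac1\nu\sum_{i=1}^nb_{I,i}\,\Delta\zeta_n(\mathbf Z_i)+o_p(1),\qquad b_{I,i}=\frac{m^{-1}\mathbf 1\{i\in I\}-n^{-1}}{\sigma}.$$
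The vector $b_I$ has unit length and entries of order $n^{-1/2}$. For independent uniform subsamples $I$ and $I'$, the hypergeometric moments of $|I\cap I'|$ give
$$\mathbb E\langle b_I,b_{I'}\rangle^2=\frac1{n-1}.$$

Let $\mathcal L$ be the law of $\Delta N$, where $N\sim\mathcal N(0,I_s)$. By (E2) and polarization, the covariance of $\Delta\zeta_n/\nu$ tends to that of $\mathcal L$. Lyapunov's central limit theorem, applied conditionally on $(I,I')$, shows that $(N_I,N_{I'})$ converges in law to $\mathcal L\otimes\mathcal L$.

Among pairs of the $Br$ subsamples, only a fraction $1/B$ come from the same draw. Hence, for each bounded continuous $f$, the average of $f(N_I)$ over the subsamples converges in mean square to $\int f\,d\mathcal L$. The empirical law of the $N_I$ thus converges weakly to $\mathcal L$, in probability. Weak convergence to a law with a Lebesgue density is uniform over convex Borel sets (Ranga Rao (1962)).

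Put $x=\tilde\omega/(\nu\sigma)$. Up to ties, a given subset of $[s]$ leads the first $s$ scores on $I$ exactly when $\Delta x+N_I$ belongs to a certain open convex cone. The uniform convergence applies to all translates of this cone and of its closure. The top-set frequencies within $[s]$ therefore differ by $o_p(1)$ from the probabilities in the Gaussian model with effects $x$.

By (E1), $\mathbb E\hat\pi([s])=\pi([s])\to1$. Including the other covariates thus changes each top-set frequency by at most $1-\hat\pi([s])=o_p(1)$. We conclude that
$$\hat P_k=P_k\{g(x)\}+o_p(1),\qquad k<s,$$
where $g(x)$ is the gap vector of the ordered coordinates of $x$, and the right side is the path of $s$ Gaussian scores.

By (E2) and (E3), $g(x)=O_p(1)$. With arbitrarily high probability, its path lies in a fixed compact subset of $(0,1)^{s-1}$. The inverse map in Theorem 1(ii) is uniformly continuous on a compact neighborhood of that subset. Hence $\hat g=g(x)+o_p(1)$, and multiplication by $\nu\sigma$ completes the proof. ∎
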